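\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On a bounded opinion space, the Hegselmann-Krause dynamics can be polynomially slower in the plane than on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_k(n,L)$ be the longest freezing time of the Hegselmann-Krause dynamics, with confidence bound $1$, for $n$ agents whose opinions in $\R^k$ have diameter at most $L$. For fixed $L$, only a linear lower bound in $n$ was known, in any dimension. We show that for every $\epsilon>0$ and every sufficiently large fixed $L$, one has $f_2(n,L)\ge n^{2-\epsilon}$ for large $n$, and that $f_k(n,L)=O(n^2)$ for fixed $k$ and $L$. In contrast, we prove that $f_1(n,L)=O(n^{1.92}\log n)$ for every fixed $L$. So for large fixed $L$, the worst case is polynomially slower in the plane than on the line.
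\end{abstract}

\section{Introduction}

The Hegselmann-Krause model (HK-model) \cite{Kr,HK} describes people who listen only to those who nearly agree with them. There are $n$ agents, and at time $t=0,1,2,\dots$ agent $i$ holds an opinion $x_t(i)\in\R^k$. All agents update simultaneously by the rule
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\N_t(i)|}\sum_{j\in\N_t(i)}x_t(j),\qquad \N_t(i)=\{j:|x_t(j)-x_t(i)|\le1\},
\end{equation}
where distances are Euclidean. A configuration is \emph{frozen} if any two of its opinions are either equal or more than $1$ apart. Every configuration freezes eventually, and $f_k(n)$ denotes the longest time this can take.

On the line, the order of $f_1(n)$ is now known. The bound $f_1(n)=O(n^3)$ was proved in \cite{BBCN} and \cite{MT}. Wedin and Hegarty \cite{WH} obtained a quadratic lower bound from a dumbbell, consisting of two heavy clusters and a chain between them, and Ye and Goel \cite{YG} recently developed this into a cubic example. For $k\ge2$, the best published upper bound that we know of is Martinsson's $O(n^4)$ \cite{M}. Wedin and Hegarty closed their paper with the question of what happens in higher dimensions, and Ye and Goel conjecture that the answer is again $n^3$. To our knowledge, no result so far shows that the dimension affects the order of the freezing time.

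We show that it does, in the setting in which the model is usually presented. There the opinions lie in a fixed set such as $[0,1]^k$, the confidence bound is fixed, and the population is large. After rescaling, this means that the opinions have bounded diameter. So let $f_k(n,L)$ be the longest freezing time of $n$ agents in $\R^k$ whose initial opinions have diameter at most $L\ge1$. The slow examples of \cite{BBCN,WH,YG} all have diameter of order $n$. For fixed $L\ge2$, the best lower bound we know of, in any dimension, is $\Omega(n)$, due to Kurz \cite{Ku}. The argument of \cite{BBCN} gives $f_1(n,L)=O(Ln^2)$.

Our first result raises the lower bound in the plane from linear to nearly quadratic. Following \cite{WH}, the \emph{receptivity graph} $G_t$ joins $i$ and $j$ when $j\in\N_t(i)$.

\begin{theorem}\label{thm:plane}
For every $\epsilon>0$ there are $L_0$ and $n_0$ with the following property. If $n\ge n_0$ and $L_0\le L\le n$, then some configuration of $n$ agents in $\R^2$, of diameter at most $L$, keeps the same receptivity graph without freezing for $Ln^{2-\epsilon}$ steps.
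\end{theorem}

For fixed $L$, the exponent $2$ cannot be exceeded in any fixed dimension.

\begin{theorem}\label{thm:all}
For every $k$ there is a constant $C_k$ such that $f_k(n,L)\le C_kL^2n^2$.
\end{theorem}

On the line it cannot even be approached.

\begin{theorem}\label{thm:line}
For every fixed $L$, we have $f_1(n,L)=O(n^{48/25}\log n)$, where the implied constant depends on $L$.
\end{theorem}

The exponent in Theorem \ref{thm:line} does not depend on $L$. Since a planar configuration can be placed in $\R^k$ for any $k\ge2$, the three theorems give the following.

\begin{corollary}\label{cor:main}
Let $\alpha_k=\lim_{L\to\infty}\limsup_{n\to\infty}\log f_k(n,L)/\log n$. Then $\alpha_k=2$ for every $k\ge2$, while $\alpha_1\le1.92$. For every sufficiently large fixed $L$ and all sufficiently large $n$,
\[
f_2(n,L)\ge n^{1/13}f_1(n,L).
\]
\end{corollary}

The source of the difference can be seen in the dumbbell of \cite{WH}. A cluster of $n$ agents moves at speed about $n^{-2}$ because it has just one outside neighbour, at distance about $1/n$. The next agent along the chain must be visible to that neighbour but not to the cluster, which confines it to a window of width about $1/n$. If we regard edges as springs, as in \cite{YG}, then the tension in the chain has to stay constant to relative precision $1/n$, although its ends are approaching one another. Ye and Goel restore the tension over and over, using $\Theta(n)$ collapsing cells, and these need room. In the plane, however, tension is a vector. The window constrains its length but leaves it free to turn. We construct a finite web of springs in which all the constrained lengths are constant in time to any prescribed order. On the line, we show that the windows around large clusters make the graph so rigid that lost tension can be restored only a limited number of times.

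The case $L=n$ of Theorem \ref{thm:plane} is of some interest too. Random walk on a dumbbell graph with a chain of length $n$ has relaxation time of order $n^3$, but the configuration of \cite{WH} keeps its graph for only $\Theta(n^2)$ steps. In the plane a single graph can last for $n^{3-\epsilon}$ steps. The spectral estimates in \cite{M} show that no graph of an unfrozen system lasts for more than $O(n^3\log n)$ steps.

The three theorems are proved in Sections \ref{sect:plane}, \ref{sect:all} and \ref{sect:line}. We end this section with some notation. A \emph{cluster} is a maximal set of agents with the same opinion. Clusters can merge but never divide. We write $|H|$ for the size of a cluster $H$, and $x_t(H)$, $\N_t(H)$ and so on for the values shared by its members. The \emph{degree} of agent $i$ is $d_t(i)=|\N_t(i)|$, and its \emph{velocity} is $v_t(i)=x_{t+1}(i)-x_t(i)$. Every agent counts as adjacent to itself.

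\section{Proof of Theorem \ref{thm:plane}}\label{sect:plane}

We first solve an idealised problem in continuous time, and then imitate the solution with agents.

\begin{definition}
A \emph{spring network} is a finite connected simple graph with a \emph{stiffness} $c_e>0$ on each edge. Some vertices, at least one and no two of them adjacent, are \emph{heavy}, and the others are \emph{light}. Each heavy vertex $A$ has a \emph{mobility} $\beta_A>0$. A \emph{motion} assigns to each vertex $a$ a curve $X_a(\tau)\in\R^2$ so that
\begin{equation}\label{eq:motion}
\sum_{b\sim a}c_{ab}(X_b-X_a)=0\quad(a\text{ light}),\qquad
\dot X_A=\beta_A\sum_{b\sim A}c_{Ab}(X_b-X_A)\quad(A\text{ heavy}).
\end{equation}
The \emph{tension} of an oriented edge $e=ab$ is $T_e=c_e(X_b-X_a)$. Edges at a heavy vertex are called \emph{terminals}, and are oriented away from it.
\end{definition}

\begin{lemma}\label{lem:network}
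For every integer $q\ge1$ there is a spring network with a motion such that:
\begin{itemize}
\item[(i)] at $\tau=0$, the straight-line drawing is a plane embedding, any two edges at a vertex make an angle greater than $80^\circ$, and this angle is obtuse if the vertex is heavy;
\item[(ii)] for every terminal $e$ there is a rational $\rho_e>0$ with $|T_e(\tau)|=\rho_e+O(\tau^{q+1})$ as $\tau\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $N=6q+6$ and $M=Np$, where $p\ge3$ is an odd integer to be chosen. Take the square grid on $\{0,\dots,M\}^2$, with all its vertices light. Add four heavy vertices, the \emph{anchors}, at the points of $\{-1,M+1\}^2$, and join each to the nearest corner. These four edges and the boundary of the square form the \emph{frame}. They get stiffness $1/s$, where $s>0$ will be small.

For $0\le i<N$ and $1\le j<N$, subdivide the edges with midpoints
\[
\big((i+\tfrac12)p,\,jp\big)\qquad\text{and}\qquad\big(jp,\,(i+\tfrac12)p\big)
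\]
by heavy vertices, the \emph{horizontal} and the \emph{vertical bead} of index $(i,j)$. Edges outside the frame are \emph{inner}. Their stiffnesses form a vector $c$. It will be close to the vector $c^0$ which is $2$ on the edges at beads and $1$ elsewhere. Every drawing close to this \emph{reference drawing} satisfies (i).

The plan is as follows. Each bead will be displaced slightly, at right angles to its edges, and allowed to relax. This does not affect the lengths of its tensions to first order. A small change in $c$ then lets these movements cancel the remaining errors at all the terminals.

Let $u$ be a real function on the terminals. Cut each bead in two, so that each terminal $e$ has a heavy end of its own, and give that end the value $u(e)$. Let $\hat u$ be the extension which satisfies the first equation of \eqref{eq:motion} at all light vertices. We write the Dirichlet form as
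\begin{equation}\label{eq:form}
\sum_ec_e\,\nabla_e\hat u\,\nabla_e\hat u'=s^{-1}\mathcal F(u,u')+\Q(u,u').
\end{equation}
Here $\nabla_e$ is the difference along $e$, and $\mathcal F$ is the corresponding form for the frame alone with unit stiffnesses, which depends only on the values at the anchors. We apply these forms coordinatewise when one argument is vector-valued. If $X$ lists the positions of the heavy ends, then $-T_e$ is the value of \eqref{eq:form} at $(X,1_e)$.

Multiplying the equations at the boundary vertices by $s$ shows that $\hat u$ is a smooth function of $(c,s)$ near $(c^0,0)$. At $s=0$ one first extends $u$ over the frame alone, and then into the square. The sum in \eqref{eq:form} is unchanged if $\hat u'$ is replaced by its value $\hat u'_0$ at $s=0$, and this gives
\[
\Q(u,u')=\sum_{e\text{ inner}}c_e\,\nabla_e\hat u\,\nabla_e\hat u'_0 .
\]
So $\Q$ is smooth near $(c^0,0)$ as well. We write $\Q^0$ for its value there.

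For a bead $A$, let $\theta_A$ be a unit vector along its edges, let $e,e'$ be its terminals in the directions $\theta_A,-\theta_A$, and put $u_A^\pm=1_e\pm1_{e'}$. For an anchor $Z$, let $1_Z$ be the indicator of its terminal and $\theta_Z$ the inward diagonal unit vector. Let $\zeta$ be alternately $1$ and $-1$ at the anchors and $0$ at the beads. Finally, let $\xi=(\xi_1,\xi_2)$ list the reference positions of the heavy ends, measured from the centre of the square. At $(c^0,0)$, the extension $\hat\xi$ is the reference drawing, and so
\begin{equation}\label{eq:ref}
\Q^0(\xi,u_A^+)=0,\qquad\Q^0(\xi,u_A^-)=-2\theta_A,\qquad\mathcal F(\xi,1_Z)=-\sqrt2\,\theta_Z.
\end{equation}
By the \emph{entries} of $\Q$ we mean the numbers $\Q(w,w')$, $\Q(w,\xi_1)$ and $\Q(w,\xi_2)$, where $w$ and $w'$ range over $\zeta$ and the $u_A^\pm$, and each unordered pair is taken once.

\medskip\noindent
{\sc Claim 1:} If $p$ is large enough then, at $s=0$, the map from $c$ to the entries of $\Q$ has surjective derivative at $c^0$.
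\medskip

By the Dirichlet principle, $\partial\Q(u,u')/\partial c_e=\nabla_e\hat u\,\nabla_e\hat u'$. We must therefore show that the products corresponding to the entries are linearly independent as functions of the inner edge $e$. This property does not depend on the basis chosen for the span $\mathcal W$ of $\zeta$ and the $u_A^\pm$. As in Calder\'on's treatment of the linearised conductivity problem \cite{Ca}, we study products of gradients of harmonic functions.

Let $\Gamma(\cdot,b)$ be the Green function of the undivided grid with zero boundary values. For $w\in\mathcal W$, the restriction of $\hat w$ to the grid is discrete harmonic at all interior vertices other than the neighbours of beads. On the boundary it equals a multiple of $xy$, in centred coordinates. The restriction also determines $w$, by the equations at the light ends of the terminals. Comparing dimensions, we see that these restrictions form the space spanned by $xy$ and the $\Gamma(\cdot,b)$, with $b$ a neighbour of a bead.

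Rescale the grid to the unit square and let $p\to\infty$, with $N$ fixed, so that the beads stay at fixed points. For a bead $A$ with neighbours $b,b'$, use the basis elements $\Gamma(\cdot,b)$ and $M(\Gamma(\cdot,b)-\Gamma(\cdot,b'))$. These converge, together with their difference quotients, to the continuous Green function with pole $A$ and to its derivative with respect to the pole along the edge. This is classical \cite{CFL}. We need it only in the open strip of height $1/(4N)$ along the bottom side. There it follows directly by separation of variables, since the terms of the sine series decay exponentially, uniformly in $p$.

For a harmonic function $w$, put $\partial w=w_x-iw_y$. If $w_1,\dots,w_m$ are the limiting basis functions, then the $\partial w_a$ are meromorphic in the square. For each bead, one of them has a simple pole there and one has a double pole there, and these two have no other poles. The remaining one is $\partial(xy)=-iz$. Hence $1,\partial w_1,\dots,\partial w_m$ are linearly independent over $\mathbb C$. Suppose that, in the strip,
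\[
\sum_{a,b}\gamma_{ab}\nabla w_a\cdot\nabla w_b+2\sum_a\big(\kappa_a(w_a)_x+\kappa'_a(w_a)_y\big)=0,
\]
with real coefficients and $\gamma$ symmetric. This says that
\[
\sum_{a,b}\gamma_{ab}\,\partial w_a\,\overline{\partial w_b}+\sum_a\Big((\kappa_a+i\kappa'_a)\,\partial w_a+(\kappa_a-i\kappa'_a)\,\overline{\partial w_a}\Big)=0.
\]
In such an identity $z$ and $\bar z$ may be treated as independent variables, so all the coefficients vanish. Thus the limiting products are linearly independent, and finitely many points of the strip witness this. At a grid vertex near each of these points, add the discrete products on one horizontal and one vertical edge. After scaling, these sums converge to the limiting products, so the discrete products are independent for large $p$. This proves Claim 1.

Fix such a $p$. At $s=0$ we may now prescribe the entries freely near those of $\Q^0$, with $c$ depending smoothly on them. Let $\Lambda$ be the positive definite matrix $\Lambda_{AB}=\Q^0(u_A^+,u_B^+)$, indexed by the beads. By the \emph{jet} of a function of $\tau$ we mean its Taylor polynomial of degree $q$ at $0$.

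\medskip\noindent
{\sc Claim 2:} The beads can be given mobilities such that, for every $\delta>0$, the system $\dot\sigma_A=-\beta_A\sum_B\Lambda_{AB}\sigma_B$ has a solution with $\sigma_A(\tau)\in\R^2$ and the following properties.
\begin{itemize}
\item[(a)] For every bead $A$, $\sigma_A(\tau)\perp\theta_A$ and $\dot\sigma_A(0)\ne0$.
\item[(b)] For every bead $A$, $\sum_B\Q^0(u_B^+,u_A^-)\,\sigma_B(\tau)=0$.
\item[(c)] Every $\R^2$-valued jet is the jet of $\sum_B\lambda_B\sigma_B(\tau)$ for some reals $\lambda_B$.
\item[(d)] There are reals $\lambda_{BZ}$, with $|\lambda_{BZ}|\le\delta$ and $\sum_Z\lambda_{BZ}=0$, such that for every anchor $Z$ the jet of $\sum_B\big(\Q^0(u_B^+,1_Z)+\lambda_{BZ}\big)\sigma_B(\tau)$ is zero.
\end{itemize}
\medskip

For $\phi\in\R^{N-1}$, let $u_\phi$ have the value $(-1)^i\phi_j$ at both terminals of the horizontal bead $(i,j)$, and $0$ at all other terminals. To find $\hat u_\phi$ at $(c^0,0)$, solve the problem in the strip $0\le x\le p$ with zero boundary values. The solution is symmetric about $x=p/2$. Its successive odd reflections in the lines $x=p,2p,\dots$ satisfy all the equations, so they make up $\hat u_\phi$.

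It follows that $\hat u_\phi$ vanishes on the lines carrying the vertical beads, and has equal values at the two neighbours of each horizontal bead. So $\Q^0(u_\phi,u_A^-)=0$ for all beads. Moreover, $\Q^0(u_\phi,u_A^+)$ is $0$ at the vertical beads and $(-1)^i(\Lambda'\phi)_j$ at the horizontal bead $(i,j)$, where $\Lambda'$ is the positive definite Dirichlet form of the strip. Since $\Q^0$ annihilates constants and $N$ is even, we also have
\begin{equation}\label{eq:zerosum}
\sum_Z\Q^0(u_\phi,1_Z)=0.
\end{equation}

Give both beads of index $(i,j)$ the mobility $\beta_j$, and let $\beta$ be the diagonal matrix of the $\beta_j$. If each $\beta_j$ is small enough compared with the previous ones, then $\beta\Lambda'$ has distinct positive eigenvalues. Consider the solutions of $\dot\phi=-\beta\Lambda'\phi$. Those for which the four functions $\Q^0(u_{\phi(\tau)},1_Z)$ have zero jets form a space of dimension at least $N-1-4(q+1)\ge q+1$. One of them therefore involves at least $q+1$ eigenvectors. For this solution, $\phi(0),\dot\phi(0),\dots,\phi^{(q)}(0)$ are linearly independent, by Vandermonde's determinant.

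Let the second coordinate of $\sigma$ be given by $u_\phi$, and the first by the mirror image of $u_\phi$ in the diagonal. The two coordinates have disjoint supports, so (c) holds. So do (b), the first half of (a), and (d) with $\lambda=0$. Now perturb $\phi(0)$ slightly, so that no coordinate of $\dot\phi(0)$ vanishes. Then (a), (b) and (c) hold. The four jets in (d) are small and, by \eqref{eq:zerosum}, they sum to zero. Applying a linear right inverse of the map in (c), which stays bounded under the perturbation, we obtain the $\lambda_{BZ}$. This proves Claim 2.

\medskip
Give the anchors mobility $s^3$. Write the positions of the beads as $\xi_A+Y_A$ and those of the anchors as $\xi_Z+s\nu_Z$, and let $X$ list all these positions. The two tensions at a bead $A$ are $\frac12(g_A\pm h_A)$, and the tension at an anchor $Z$ is $T_Z=\sqrt2\,s^{-1}\theta_Z+T_Z'$, where
\[
g_A=-\Q(X,u_A^+),\qquad h_A=-\Q(X,u_A^-),\qquad T'_Z=-\mathcal F(\nu,1_Z)-\Q(X,1_Z).
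\]
The equations of motion become $\dot Y_A=\beta_Ag_A$ and $\dot\nu_Z=\sqrt2\,s\,\theta_Z+s^2T'_Z$. Let $J$ be the list of the jets of the functions
\[
\tfrac12|g_A+h_A|,\qquad\tfrac12|g_A-h_A|,\qquad|T_Z|-\sqrt2\,s^{-1}.
\]
Then $J$ is a smooth function of $(c,Y(0),\nu(0),s)$ near $(c^0,0,0,0)$. At $s=0$, the last function is $\theta_Z\cdot T'_Z$ and $\nu$ is constant.

We shall find points with $s=0$, arbitrarily close to $(c^0,0,0,0)$, at which all the jets in $J$ are constants and the derivative of $J$ with respect to $(c,Y(0),\nu(0))$ is surjective. This is enough. By the implicit function theorem, for all small $s>0$ the map $J$ then takes every value in a fixed neighbourhood of that list of constants. We choose a list of constants for which the lengths of the tensions are rational, and obtain (ii).

So let $s=0$, and keep the entries $\Q(u_A^+,u_B^+)$ equal to $\Lambda_{AB}$. Define $\pi$ by $\sum_B\Lambda_{AB}\pi_B=-\Q(\xi,u_A^+)$, and put $Y(0)=\pi+\eta\sigma(0)$ with $\eta>0$ small. Then $Y=\pi+\eta\sigma$ at all times, and
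\begin{align}
g_A&=\eta\,\dot\sigma_A/\beta_A,\notag\\
h_A&=-\Q(\xi,u_A^-)-\sum_B\Q(u_B^+,u_A^-)(\pi_B+\eta\sigma_B),\label{eq:h}\\
T'_Z&=-\mathcal F(\nu,1_Z)-\Q(\xi,1_Z)-\sum_B\Q(u_B^+,1_Z)(\pi_B+\eta\sigma_B).\label{eq:T}
\end{align}
Three independent groups of parameters remain at our disposal.
\begin{itemize}
\item[(P1)] The numbers $\Q(u_B^+,1_Z)$, subject only to their sum over $Z$ being fixed for each $B$. Indeed, modulo the constants and the $u_A^+$, the four functions $1_Z$ span the space with basis $\xi_1,\xi_2,\zeta$.
\item[(P2)] The entries $\Q(u_B^+,u_A^-)$ and $\Q(\xi,u_A^-)$.
\item[(P3)] The vectors $\nu_Z$.
\end{itemize}
Take $\nu=0$, and change (P1) by the numbers $\lambda_{BZ}$ of (d). Then each $T'_Z$ has constant jet, and $\pi=O(\delta)$ by \eqref{eq:ref}. Next, we arrange that
\[
h_A=\sqrt{4-|g_A|^2}\;\theta_A+O(\tau^{q+1}).
\]
The right-hand side has jet $2\theta_A+O(\eta^2)$. By (b) and (c), it therefore suffices to change the $\Q(u_B^+,u_A^-)$ by $O(\eta)$, and then to change $\Q(\xi,u_A^-)$ by $O(\delta)$ so as to cancel the terms in $\pi$. By (a), $g_A\perp\theta_A$, so $|g_A\pm h_A|=2+O(\tau^{q+1})$. All the jets in $J$ are now constants. Choosing first $\delta$ and then $\eta$ small makes all the changes as small as we like.

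It remains to check surjectivity at this point. The map $(w_Z)\mapsto(\theta_Z\cdot w_Z)$ takes the quadruples of plane vectors with sum zero onto $\R^4$, because the vectors orthogonal to the $\theta_Z$ span the plane. So by (c) and \eqref{eq:T}, the parameters (P1) produce any variation of the nonconstant coefficients at the anchors. The parameters (P2) leave those coefficients and the $g_A$ alone, and by (c) and \eqref{eq:h} they produce any variation of the jets of the $h_A$. As $g_A(0)\ne0$, the vectors $g_A(0)\pm h_A(0)$ are linearly independent, so we obtain any variation of the jets of $|g_A\pm h_A|$. Finally, (P3) affects only the constant coefficients at the anchors. It produces any variation of these, since $(\mathcal F(\nu,1_Z))_Z$ runs through all quadruples with sum zero. The derivative is thus block triangular with surjective diagonal blocks.
\end{proof}

The stiffnesses just obtained are real numbers, whereas clusters have integer sizes. The next lemma lets us approximate them very accurately with short chains of fairly small clusters.

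\begin{lemma}\label{lem:approx}
Let $I\subset(0,\infty)$ be a compact interval of positive length, and let $m$ be a positive integer. There is a $y_0$ such that, for all sufficiently large $Q$ and all $y\ge y_0$, there are integers $u_1,\dots,u_r$ with $Q/u_i\in I$ and $\big|\sum_iQ/u_i-y\big|\le Q^{-m}$.
\end{lemma}

\begin{proof}
Choose $u$ uniformly among the integers with $Q/u\in I$. As $Q\to\infty$, the variable $Q/u$ converges in law to one whose density is bounded and is positive on $I$. Put $\chi_Q(\lambda)=\mathbb E\,e^{2\pi i\lambda Q/u}$ and $\Xi=Q^{2m+1}$. We claim that, for some $\gamma>0$,
\begin{equation}\label{eq:vdc}
|\chi_Q(\lambda)|=O(|\lambda|^{-\gamma})\qquad(1\le|\lambda|\le\Xi).
\end{equation}
The $j$th derivative of the phase $\lambda Q/u$ has order $\mu_j=|\lambda|Q^{-j}$. If $|\lambda|\le Q^{1/2}$, the Kusmin-Landau inequality \cite[Theorem 2.1]{GK} bounds the exponential sum by $O(1/\mu_1)$, so $\chi_Q(\lambda)=O(1/|\lambda|)$. Otherwise, choose $2\le j\le2m+2$ with $Q^{-3/2}\le\mu_j\le Q^{-1/2}$. Van der Corput's derivative test \cite[Theorem 5.13]{T} bounds the sum by
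\[
O\big(Q\mu_j^{1/(2^j-2)}+Q^{1-2^{2-j}}\mu_j^{-1/(2^j-2)}\big)=O\big(Q^{1-2^{-j-1}}\big).
\]
This gives \eqref{eq:vdc}.

Fix $r\ge2$ so large that $r\gamma>1$ and the interior of $rI$ contains a compact interval $I'$ of length greater than $\max I$. Let $S$ be the sum of $r$ independent copies of $Q/u$, and let $\kappa(x)=(\sin\pi x)^2/(\pi x)^2$. Then
\[
\mathbb E\big[\Xi\,\kappa(\Xi(S-y))\big]=\int_{-\Xi}^{\Xi}\big(1-|\lambda|/\Xi\big)\,\chi_Q(\lambda)^re^{-2\pi i\lambda y}\,d\lambda .
\]
By \eqref{eq:vdc} and dominated convergence, this tends uniformly in $y$ to the density of the limit law of $S$, which is bounded below on $I'$. If $S$ never came within $Q^{-m}$ of $y$, the left-hand side would be at most $1/Q$. This settles the case $y\in I'$. A larger $y$ is brought into $I'$ by subtracting terms $Q/u$.
\end{proof}

We now replace springs by chains. The way a chain is attached to a heavy cluster comes from \cite{Ku,WH}, and the use of alternating sizes is as in \cite{YG}.

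\begin{lemma}\label{lem:realise}
Let $q\ge3$. There is an $R_0$ such that, for all sufficiently large $W$ and all $R$ with $R_0\le R\le W^{1-2/(q+1)}$, some planar configuration of $O(W)$ agents and diameter $O(R)$ keeps the same receptivity graph without freezing for $\Omega(RW^{2-2/(q+1)})$ steps. The constants depend only on $q$.
\end{lemma}

\begin{proof}
Fix a network and a motion $X$ as in Lemma \ref{lem:network}. Choose $Q$ of order $W^{1/(q+1)}$ so that all the $Q\rho_e$ are integers. Put $\omega=Q/W$, and let $\kappa$ be half the minimum of $\rho_e\sqrt{\beta_A}$ over all heavy vertices $A$ and their terminals $e$.

Replace each heavy vertex $A$ by a cluster of size $W_A=\lceil W/\sqrt{\beta_A}\,\rceil$, and each light vertex by a single agent. Replace each edge $e$ by a chain of clusters of sizes
\[
1,\,u_1,\,1,\,u_2,\,\dots,\,1,\,u_r,\,1,
\]
consecutive ones being joined by \emph{links}. At a light end of $e$, the outermost agent of the chain is that vertex. If $e$ is a terminal at $A$, the first agent is a new one, called a \emph{tip}. It is linked to the cluster $A$, and we take $u_1=Q\rho_e$.

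A link between clusters of sizes $w$ and $w'$ is regarded as a spring of stiffness $ww'$. Then \eqref{eq:update} says that the total force on a cluster is the product of its size, its degree and its velocity. The sum of the reciprocal stiffnesses along the chain is $\sum2/u_i$, plus $1/W_A$ for a terminal. By Lemma \ref{lem:approx} with $m=q+1$, if $R_0$ is large we can choose the remaining $u_i$ so that this sum equals
\[
\frac{R}{Qc_e}\big(1+O(1/W)\big),\qquad\text{with}\qquad0.9\le\frac{Q|T_e(0)|}{u_i}\le0.99 .
\]
There are $O(R)$ clusters and $O(W+RQ)=O(W)$ agents.

Let $T_e[Y]$ denote the tension in the original network when its heavy vertices have positions $Y$. Suppose the heavy clusters have positions $RY$, with $Y$ bounded, and all other clusters are in equilibrium under the links. Then each link of the chain $e$ has tension
\begin{equation}\label{eq:linktension}
Q\big(T_e[Y]+O(1/W)\big).
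\end{equation}
Our initial configuration is this equilibrium, for $Y=(1-\kappa\omega)X(0)$.

Let $G$ be the graph given by the links, together with an edge between any two tips of the same heavy cluster. Let the opinions evolve by averaging over neighbourhoods in $G$. Put $h=Q/(RW^2)$. We show by induction that $G$ is the receptivity graph at every time $t$ with $ht\le W^{-1/(q+1)}$. As $G$ joins distinct opinions, this will prove the lemma.

At time $0$, each tip is within $O(\omega)$ of its heavy cluster. So the heavy clusters and the tips have speed $O(Q/W^2)$, and everything else is at rest. Velocities evolve by the same averaging as opinions, so all speeds are $O(Q/W^2)$ at all times. Using the induction hypothesis if $t>0$, we see that all edges of $G$ have length $O(1)$ at time $t$. The equation for a tip then shows that it is still within $O(\omega)$ of its heavy cluster. The total force exerted by the links is therefore $O(\omega)$ on a tip, and $O(Q^3/W^2)$ on any other cluster that is not heavy. The sum of the sizes of these imbalances is
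\[
O(\omega+RQ^3/W^2)=O(\omega).
\]
In an electrical network with some nodes grounded, a unit current injected at one node puts a current of at most $1$ through each edge. Applying this to each coordinate, we find that all tensions are within $O(\omega)$ of their equilibrium values. So \eqref{eq:linktension} holds at time $t$ with $Y=Y_t$, where $RY_t$ gives the current positions of the heavy clusters. Note that $Y_t$ is bounded, by the bound on the speeds.

The size of the cluster $A$ times its degree is $W^2\beta_A^{-1}(1+O(1/W))$. Hence, up to the present time,
\[
Y_{t+1,A}-Y_{t,A}=h\Big(\beta_A\sum_{e\ni A}T_e[Y_t]+O(1/W)\Big).
\]
This is Euler's scheme for the linear system \eqref{eq:motion}, with step $h=O(1/W)$. Gronwall's inequality gives $Y_t=(1-\kappa\omega)X(ht)+O(1/W)$. So each link of the chain $e$ has tension
\begin{equation}\label{eq:finaltension}
Q\big((1-\kappa\omega)\,T_e(ht)+O(1/W)\big).
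\end{equation}

For a terminal $e$ at $A$, we have $|T_e(ht)|=\rho_e+O(1/W)$, by Lemma \ref{lem:network}(ii) and our bound on $ht$. Since $1/W=o(\omega)$, the two links at the cluster of size $u_1$ have length
\[
1-\kappa\omega+O(1/W)<1,
\]
while the distance from that cluster to $A$ is
\[
(1-\kappa\omega)\big(1+Q\rho_e/W_A\big)+O(1/W)\ge1+\kappa\omega-o(\omega)>1.
\]
The links from $A$ to its tips have length $O(\omega)$, and all other links have length between $0.89$ and $0.995$. So all edges of $G$ are present.

By \eqref{eq:finaltension}, all links of the chain $e$ point in the direction of $T_e(0)$, up to an angle $o(1)$. The whole picture is thus within $o(R)$ of $R$ times the drawing at $\tau=0$. There are no further edges within a chain. If two chains meet at a light vertex, their other clusters are at least $2(0.89)\sin39^\circ>1$ apart. If they meet at a heavy vertex, the angle is obtuse, so only their tips see one another. Chains with no common vertex are more than $1$ apart if $R_0$ is large. This completes the induction.
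\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Choose $q\ge3$ with $4/(q+1)<\epsilon$. Apply Lemma \ref{lem:realise} with $W=cn$ and $R=\min\{cL,W^{1-2/(q+1)}\}$, where $c>0$ is a small constant. Put any unused agents in one cluster at distance $2$ from the convex hull of the others, where they never interact with them. Since $L\le n$, we have $R=\Omega(Ln^{-2/(q+1)})$. The graph therefore lasts for $\Omega(Ln^{2-4/(q+1)})$ steps, which exceeds $Ln^{2-\epsilon}$ for large $n$.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{sect:all}

Sums over $i\sim j$ run over ordered pairs that are adjacent at time $t$, including those with $i=j$. Put
\[
A_t=\sum_{i\sim j}|x_t(i)-x_t(j)|^2,\qquad
U_t=\sum_{i\sim j}\big(1-|x_t(i)-x_t(j)|^2\big),\qquad
K_t=\sum_id_t(i)|v_t(i)|^2 .
\]
Thus $0\le U_t\le n^2$. The quantity $n^2-U_t$ is the energy used in \cite{RMF,M}, and $A_t$ is what Martinsson calls its active part.

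\begin{lemma}\label{lem:energy}
There is a $\gamma_k>0$, depending only on $k$, such that the following hold.
\begin{itemize}
\item[(i)] $\sum_{i\sim j}|u_i+u_j|^2\ge\gamma_k\sum_id_t(i)|u_i|^2$ for any vectors $u_i$.
\item[(ii)] $U_{t+1}-U_t\ge\gamma_kK_t+\sum\big(1-|x_{t+1}(i)-x_{t+1}(j)|^2\big)$, where the sum is over the ordered pairs that are adjacent at time $t+1$ but not at time $t$.
\item[(iii)] If the initial diameter is at most $L$, then $\sum_{t\ge0}A_t\le(2+206/\gamma_k)L^2n^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Call the left-hand side $S$. Partition $\R^k$ into cubes of diameter $1$, and let $\nu$ be the largest number of them that meet a unit ball. Let $n_i$ be the number of agents in the cube of $i$. Keeping only the pairs inside a cube, we get $S\ge2\sum_in_i|u_i|^2$. Agent $i$ has at most $\nu n_i$ neighbours $j$ with $n_j\le n_i$, so these pairs contribute at most $\nu S/2$ to $\sum_{i\sim j}|u_i|^2$. For the other pairs we use $|u_i|^2\le2|u_i+u_j|^2+2|u_j|^2$, and find that they contribute at most $2S+\nu S$.

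(ii) Drop the subscript $t$, and use primes for time $t+1$. Put $y_{ij}=x_i-x_j$, so that $\sum_{j\in\N(i)}y_{ij}=-d_iv_i$ and $y'_{ij}=y_{ij}+v_i-v_j$. Then
\[
\sum_{i\sim j}\big(|y_{ij}|^2-|y'_{ij}|^2\big)=4K-\sum_{i\sim j}|v_i-v_j|^2=\sum_{i\sim j}|v_i+v_j|^2 .
\]
A pair that ceases to be adjacent has $1-|y'_{ij}|^2<0$, so (ii) follows from (i).

(iii) We may assume that all opinions stay in the ball of radius $L$ about the origin. Put $\varphi_{ij}=2L^2-|x_i|^2-|x_j|^2\ge0$ and $V=\sum_{i\sim j}(1-|y_{ij}|^2)\varphi_{ij}$, so that $0\le V\le2L^2n^2$. Summing over the pairs adjacent at time $t$, we have
\[
V'-V\ge\sum(\varphi'_{ij}-\varphi_{ij})-\sum|y_{ij}|^2(\varphi'_{ij}-\varphi_{ij})+\sum\big(|y_{ij}|^2-|y'_{ij}|^2\big)\varphi'_{ij}.
\]
The first sum equals $2A-2K$. The second is at most $4L\sum|y_{ij}||v_i|\le4L\sqrt{AK}$ in absolute value. The third equals
\[
-4\sum(v_i\cdot y_{ij})\,\varphi'_{ij}-\sum|v_i-v_j|^2\varphi'_{ij}.
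\]
Here the last sum is at most $8L^2K$. In the one before it, replacing $\varphi'_{ij}$ by $\varphi'_{ii}$ gives $4\sum_id_i|v_i|^2\varphi'_{ii}\ge0$. Since $|\varphi'_{ij}-\varphi'_{ii}|\le2L|y'_{ij}|\le6L$, the replacement costs at most $24L\sqrt{AK}$. Altogether,
\[
V'-V\ge2A-28L\sqrt{AK}-10L^2K\ge A-206L^2K.
\]
Now sum over $t$, and use $\sum_tK_t\le n^2/\gamma_k$, which follows from (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By Lemma \ref{lem:energy}(iii), there are $O(L^2n^2)$ times with $A_t>1$. If $A_t\le1$, then $G_t$ has no induced path on three vertices, so all its components are cliques. In that case either the configuration is frozen or two clusters merge, and the latter happens fewer than $n$ times.
\end{proof}

\section{Proof of Theorem \ref{thm:line}}\label{sect:line}

In this section $k=1$, implied constants may depend on $L$, and $n$ is large. Put $F=n^{2/25}$. We use the standard facts that the order of the opinions is preserved, that neighbourhoods are intervals of agents, and that different components of $G_t$ never interact again.

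When a component breaks up, the diameter of each piece is smaller than that of the original by more than $1$. There are thus at most $L+1$ generations of components. So it suffices to show that a configuration stays connected, with at least two clusters, for only $O(n^{48/25}\log n)$ steps. All times below belong to this period.

Call an edge \emph{long} if its length exceeds $1/2$, and call an agent \emph{loose} if it is an endpoint of a long edge. Two adjacent agents, neither of which is loose, have the same neighbourhood. Call a time $t$ \emph{slack} if $4A_t\le F$. At a slack time there are at most $F$ long edges and at most $F$ loose agents. By Lemma \ref{lem:energy}(iii), all but $O(n^2/F)$ times are slack.

One step after the first slack time, there are at most $F+L+1$ clusters. We discard the $O(n^2/F)$ times before this. Among the remaining times, there are $O(F)$ at which the next update merges some clusters. These divide the others into $O(F)$ intervals, which we call \emph{epochs}. During an epoch the clusters are fixed sets of agents, and different clusters have different neighbourhoods.

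Fix an epoch. Call a cluster \emph{heavy} if its size is at least $100F$, and \emph{massive} if its size is at least $1100F^2$.

\begin{lemma}\label{lem:slack}
Let $t$ be a slack time in the epoch.
\begin{itemize}
\item[(i)] Every neighbourhood consists of at most $F$ loose agents and at most two further clusters.
\item[(ii)] A heavy cluster $H$ is not loose, and all its other neighbours are. If $a\in\N_t(H)$, then $\N_t(a)$ contains $\N_t(H)$ and consists of $H$ and at most $F$ other agents. Moreover,
\[
|v_t(H)|\le\frac1{200},\qquad|x_{t+1}(a)-x_{t+1}(H)|\le\frac{2F}{|H|}\le\frac1{50}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Different clusters that are not loose cannot be adjacent, since they would then have the same neighbourhood. An interval of length $2$ holds at most two such clusters, which gives (i). A heavy cluster is too large to be loose, so its other neighbours are loose and lie within $1/2$ of it. Any further neighbour of $a$ is joined to $a$ by a long edge, so it is loose too, and it lies within $3/2$ of $H$. Hence $|v_t(H)|\le F/(2|H|)$ and $|x_{t+1}(a)-x_t(H)|\le3F/(2|H|)$.
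\end{proof}

Let $H$ be heavy and $t$ slack. List the clusters from $H$ rightwards as
\[
H=a_0,\,a_1,\,\dots,\,a_p,\,b_1,\,b_2,\,\dots,
\]
where $a_p$ is the last one in $\N_t(H)$. Let $r_i(t)$ be the number of clusters $b_j$ adjacent to $a_i$. The neighbourhoods of the $a_i$ are distinct, and can differ only in the $b_j$. Hence
\begin{equation}\label{eq:rows}
0=r_0<r_1<\dots<r_p .
\end{equation}
The same holds at time $t+1$, provided that $t+1$ is in the epoch and $\N_{t+1}(H)=\N_t(H)$. These statements, and those of the next lemma, have mirror images on the left of $H$.

\begin{lemma}\label{lem:stair}
Let $t$ be a slack time in the epoch and let $H$ be heavy.
\begin{itemize}
\item[(i)] Suppose that at time $t$ a heavy cluster $B$ lies to the right of $H$, at distance less than $2$. Then $B$ is the first heavy cluster to the right of $H$, $B=b_{p+1}$, and $r_i(t)=i$ for all $i$.
\item[(ii)] Suppose that $H$ is massive, $t+1$ is in the epoch, $\N_{t+1}(H)=\N_t(H)$ and $r_p(t+1)\ge2$. Then there is a heavy cluster $B$ to the right of $H$, with $|B|\ge|H|/(11F)$, whose distance from $H$ is less than $2$ at both times $t$ and $t+1$.
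\end{itemize}
\end{lemma}

\begin{proof}
(i) The clusters $H$ and $B$ are not adjacent, and the neighbours of each lie within $1/2$ of it. So each cluster between them is adjacent to exactly one of them, and in particular is loose. Write $B=b_{m+1}$. No $a_i$ sees $B$, so \eqref{eq:rows} gives $p\le r_p\le m$. The mirror argument at $B$ gives $m\le p$. Hence $m=p$ and $r_i=i$.

(ii) Translate so that $x_t(H)=0$. At time $t+1$, both $b_1$ and $b_2$ are visible to $a_p$ but not to $H$. By Lemma \ref{lem:slack}(ii), they are then within $2F/|H|$ of each other, and both lie in $[0.99,1.03]$. Put $z=x_{t+1}(b_1)$. By \eqref{eq:update},
\[
d_t(b_2)\big(x_{t+1}(b_2)-z\big)=\sum_{j\in\N_t(b_2)\setminus\N_t(b_1)}\big(x_t(j)-z\big)+\sum_{j\in\N_t(b_1)\setminus\N_t(b_2)}\big(z-x_t(j)\big).
\]
In the first sum, $x_t(j)>x_t(b_1)+1>2$. By connectivity, $b_1$ and $b_2$ are adjacent at time $t$. So in the second sum $j$ lies to the left of $b_1$, and $x_t(j)\le1/2$. Each term is therefore at least $0.49$, and there is at least one term. It follows that $d_t(b_2)\ge|H|/(5F)$.

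By Lemma \ref{lem:slack}(i), $b_2$ is adjacent at time $t$ to a cluster $B$ with
\[
|B|\ge\frac{|H|}{10F}-\frac F2\ge\frac{|H|}{11F}\ge100F.
\]
This cluster is heavy and lies to the right of $H$. By Lemma \ref{lem:slack}(ii), it is within $1/50$ of $b_2$ at time $t+1$, and it has moved by at most $1/200$.
\end{proof}

Call $t$ \emph{calm} if $t-1$, $t$ and $t+1$ are in one epoch, $t-1$ and $t$ are slack, and $U_t-U_{t-1}\le F$. Since $U$ is nondecreasing and lies in $[0,n^2]$, all but $O(n^2/F)$ times are calm.

\begin{lemma}\label{lem:calm}
At a calm time $t$, every heavy cluster $H$ has $\N_t(H)=\N_{t-1}(H)$, and every massive cluster has $r_i(t)=i$ for all $i$. The values of $U_t$ at the calm times of an epoch lie in a union of $O(1)$ intervals of length $O(F^3)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:slack}(ii), $H$ has lost no neighbour. A new neighbour would lie within $1/2$ of $H$ at time $t$. By Lemma \ref{lem:energy}(ii), this would force $U_t-U_{t-1}\ge\frac34|H|>F$, which is excluded.

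Let $H$ be massive. If $r_p(t)\le1$, then $p\le1$ and $r_i(t)=i$, by \eqref{eq:rows}. Otherwise we apply Lemma \ref{lem:stair}(ii) at time $t-1$, and then Lemma \ref{lem:stair}(i) at time $t$. Again $r_i(t)=i$, and now $2p$ is the number of clusters between $H$ and the next heavy cluster. So $p$ takes at most three values at the calm times of the epoch. The same holds on the left, and hence $d_t(H)$ takes at most nine values.

Now $U_t$ is the number of ordered adjacent pairs minus $A_t$, and $A_t\le F$. The number of pairs inside clusters is fixed. There are at most $L+1$ massive clusters, no two of them adjacent. The number of pairs joining them to other clusters is $2\sum_H|H|(d_t(H)-|H|)$, which takes at most $9^{L+1}$ values. Every remaining pair contains a loose agent, and by Lemma \ref{lem:slack}(i) there are $O(F^3)$ such pairs.
\end{proof}

\begin{lemma}\label{lem:change}
If $t$ is calm and $G_{t+1}\ne G_t$, then $U_{t+2}-U_t=\Omega(F^{-2})$.
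\end{lemma}

\begin{proof}
Put $K=K_t+K_{t+1}$. By Lemma \ref{lem:energy}(ii), it is enough to show that $K=\Omega(F^{-2})$. We may assume that $K\le1/100$, so that no agent moves by more than $1/10$ between times $t$ and $t+1$.

Suppose that the neighbourhood of a cluster $a$ changes only at its right end, by gaining or losing $g\ge1$ agents. At time $t+1$, each of these is at least $0.8$ to the right of $a$. So \eqref{eq:update} gives
\[
\Big|d_{t+1}(a)v_{t+1}(a)-\sum_{j\in\N_t(a)}v_t(j)\Big|\ge0.8\,g .
\]
The first term is at most $\sqrt{(d_t(a)+g)K/|a|}$ in absolute value. As $\N_t(a)$ is a union of two cliques, $\sum_{j\in\N_t(a)}1/d_t(j)\le2$, and so the sum is at most $\sqrt{2K}$ by the Cauchy-Schwarz inequality. Using $|a|\le d_t(a)$ and $d_t(a)+g\le2g\,d_t(a)$, we deduce that
\begin{equation}\label{eq:cost}
K\ge\frac{g\,|a|}{30\,d_t(a)} .
\end{equation}

Let $a$ be the leftmost cluster whose neighbourhood changes. Adjacency is symmetric, so the change is at the right end only. If $a$ is not adjacent to a massive cluster at time $t$, then $d_t(a)=O(F^2)$ and \eqref{eq:cost} finishes the proof.

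Suppose instead that $a\subseteq\N_t(H)$, with $H$ massive. The set $\N_t(H)$ is still a clique at time $t+1$, and no agent to the left of it changes its neighbourhood. So its members can change their neighbourhoods only at the right end. If $H$ itself does so, then \eqref{eq:cost} gives $K\ge1/60$.

Otherwise, $a$ is one of $a_1,\dots,a_p$. We have $r_i(t)=i$ for all $i$, by Lemma \ref{lem:calm}. Since some $r_i$ changes and \eqref{eq:rows} still holds, $r_p(t+1)\ge p+1\ge2$. Lemma \ref{lem:stair}(ii) provides a cluster $B$ with $|B|\ge|H|/(11F)$, and Lemma \ref{lem:stair}(i) shows that $B=b_{p+1}$. Thus $a_p$ gains all of $B$. As $d_t(a_p)\le2|H|$, applying \eqref{eq:cost} to $a_p$ gives $K=\Omega(1/F)$.
\end{proof}

A \emph{run} is a maximal interval of calm times on which $G_t$ is constant.

\begin{lemma}\label{lem:run}
Every run has length $O\big((nF)^{4/3}\log n\big)$.
\end{lemma}

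\begin{proof}
Let the run be $[t_0,t_1]$, with graph $G$, and drop the subscript $t$ from degrees and neighbourhoods. Put $Y=(nF)^{2/3}$ and $s=\lceil CY^2\log n\rceil$, where $C$ is a large constant. We may assume that $t_1-t_0\ge s$. We shall show that the displacement $z=x_{t_1}-x_{t_0+s}$ is nearly the same for all agents.

Let $\Delta u(i)=\sum_{j\in\N(i)}(u(i)-u(j))$ and $\mathcal E(u)=\sum_iu(i)\Delta u(i)$, and write $\osc u=\max u-\min u$. The graph $G$ is connected, with diameter at most $2L+1$, so $(\osc u)^2=O(\mathcal E(u))$. Since $\Delta u$ sums to zero, $\mathcal E(u)\le\|\Delta u\|_1\osc u$. Therefore
\begin{equation}\label{eq:osc}
\osc u=O\big(\sqrt{\mathcal E(u)}\,\big),\qquad\sqrt{\mathcal E(u)}=O(\|\Delta u\|_1).
\end{equation}

Let $P$ be the averaging matrix of $G$. It is self-adjoint for the inner product weighted by degrees, and its eigenvalues lie in $[-1+\gamma_1/2,1]$ by Lemma \ref{lem:energy}(i). Put $w=(I-P)z$, so that $\Delta z(i)=d(i)w(i)$. We have $z=P^sz_0$, where $z_0=x_{t_1-s}-x_{t_0}$ satisfies $\mathcal E(z_0)=O(n^2)$. Each eigenvalue $\lambda$ satisfies $1-\lambda\le10s^{-1}\log n$ or $|\lambda|^s\le n^{-10}$. Expanding in eigenvectors, we obtain
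\[
\mathcal E(w)\le(10s^{-1}\log n)^2\,\mathcal E(z)+O(n^{-18}).
\]
As $\sum_id(i)w(i)=0$, we have $\max|w|\le\osc w$. So \eqref{eq:osc} gives
\begin{equation}\label{eq:w}
\max|w|=O\big(C^{-1}Y^{-2}\|\Delta z\|_1+n^{-9}\big),
\end{equation}
with an implied constant independent of $C$.

Call a cluster \emph{big} if its size is at least $Y$. Big clusters are heavy, so there are at most $L+1$ of them and their neighbourhoods are disjoint. Let $\mu$ be the sum of the degrees of the agents outside big clusters. The loose agents contribute at most $Fn\le Y^2$ to it, and each of the at most $L+1$ other clusters contributes at most $Y(Y+F)$. Hence $\mu=O(Y^2)$.

Let $H$ be big. By Lemmas \ref{lem:slack}(ii) and \ref{lem:calm}, its neighbours are within $2F/Y$ of it throughout the run. Each edge $ij$ leaving $\N(H)$ thus has length in $(1-2F/Y,1]$ throughout the run, and so $|z(i)-z(j)|\le2F/Y$. These edges are long, so there are at most $F$ of them, and
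\[
\Big|\sum_{i\in\N(H)}\Delta z(i)\Big|\le\frac{2F^2}{Y}.
\]
The function $\Delta z$ is constant on $H$. So $\sum_{i\in H}|\Delta z(i)|$ is at most $2F^2/Y$ plus the sum of $|\Delta z|$ over $\N(H)\setminus H$. Summing over the big clusters and adding the other agents, we get
\[
\|\Delta z\|_1\le O(F^2/Y)+2\mu\max|w| .
\]
If $C$ is large enough, this and \eqref{eq:w} give $\|\Delta z\|_1=O(F^2/Y)$. By \eqref{eq:osc}, $\osc z=O(F^2/Y)$.

We finish with the leftmost-agent argument of \cite{BBCN}. The graph $G$ is connected but not complete, so the leftmost agent has a neighbour $i$ who sees someone that it does not see. One step later, $i$ is at least $1/n$ to the right of the old leftmost position. After a second step, the leftmost agent has advanced by at least $1/n^2$. The rightmost agent never moves to the right. Hence $\lfloor(t_1-t_0-s)/2\rfloor\le n^2\osc z$, and
\[
t_1-t_0=O\big(Y^2\log n+n^2F^2/Y\big)=O\big((nF)^{4/3}\log n\big).\qedhere
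\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Suppose that $t$ is calm, $G_{t+1}=G_t$, and $t+2$ is in the same epoch as $t$. Then $A_t-A_{t+1}=U_{t+1}-U_t\ge0$, and it follows that $t+1$ is calm too. So every run, except possibly one in each epoch, ends at a calm time $t$ with $G_{t+1}\ne G_t$. Since $U$ is nondecreasing, Lemmas \ref{lem:calm} and \ref{lem:change} show that an epoch contains $O(F^5)$ such times. There are therefore $O(F^6)$ runs in all. By Lemma \ref{lem:run}, the total number of times, calm or not, is
\[
O\big(n^2/F+F^6(nF)^{4/3}\log n\big)=O\big(n^{48/25}\log n\big).\qedhere
\]
\end{proof}

\begin{remark}
We have not determined the exponent on the line. Theorem \ref{thm:line} and the example of Kurz leave $1\le\alpha_1\le48/25$, and we have no reason to think that our upper bound is sharp. In the plane, the diameter $L_0$ in Theorem \ref{thm:plane} depends on $\epsilon$, and we do not know whether a single fixed diameter allows freezing time $n^{2-o(1)}$.

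The constant in Theorem \ref{thm:line} is exponential in $L$, and some growth is unavoidable in view of \cite{YG}. Our separation of the line from the plane thus concerns bounded opinion spaces, and leaves open the conjecture of Ye and Goel on $f_k(n)$. That conjecture would follow if the factor $L^2$ in Theorem \ref{thm:all} could be replaced by $L$ and the opinions confined to diameter $O(n)$. By Theorem \ref{thm:plane}, a bound of order $Ln^2$ would be best possible in every dimension $k\ge2$, up to a factor $n^\epsilon$, throughout the range $L_0\le L\le n$.
\end{remark}

\begin{thebibliography}{BBCN}

\bibitem[BBCN]{BBCN} A. Bhattacharyya, M. Braverman, B. Chazelle and H. L. Nguyen, \emph{On the convergence of the Hegselmann-Krause system}, Proceedings of the 4th Conference on Innovations in Theoretical Computer Science (2013), 61--66.

\bibitem[Ca]{Ca} A. P. Calder\'on, \emph{On an inverse boundary value problem}, Seminar on Numerical Analysis and its Applications to Continuum Physics, Rio de Janeiro (1980), 65--73.

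\bibitem[CFL]{CFL} R. Courant, K. Friedrichs and H. Lewy, \emph{\"Uber die partiellen Differenzengleichungen der mathematischen Physik}, Math. Ann. \textbf{100} (1928), 32--74.

\bibitem[GK]{GK} S. W. Graham and G. Kolesnik, \emph{Van der Corput's method of exponential sums}, Cambridge University Press, 1991.

\bibitem[HK]{HK} R. Hegselmann and U. Krause, \emph{Opinion dynamics and bounded confidence: models, analysis and simulation}, J. Artif. Soc. Soc. Simul. \textbf{5} (2002), no. 3.

\bibitem[Kr]{Kr} U. Krause, \emph{Soziale Dynamiken mit vielen Interakteuren. Eine Problemskizze}, in: Modellierung und Simulation von Dynamiken mit vielen interagierenden Akteuren, Universit\"at Bremen, 1997.

\bibitem[Ku]{Ku} S. Kurz, \emph{How long does it take to consensus in the Hegselmann-Krause model?}, arXiv:1405.5757.

\bibitem[M]{M} A. Martinsson, \emph{An improved energy argument for the Hegselmann-Krause model}, arXiv:1501.02183.

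\bibitem[MT]{MT} S. Mohajer and B. Touri, \emph{On convergence rate of scalar Hegselmann-Krause dynamics}, American Control Conference (2013), 206--210.

\bibitem[RMF]{RMF} M. Roozbehani, A. Megretski and E. Frazzoli, \emph{Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms}, IEEE Conference on Decision and Control (2008), 2252--2257.

\bibitem[T]{T} E. C. Titchmarsh, \emph{The theory of the Riemann zeta-function}, 2nd ed., Oxford University Press, 1986.

\bibitem[WH]{WH} E. Wedin and P. Hegarty, \emph{A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann-Krause bounded confidence dynamics}, Discrete Comput. Geom. \textbf{53} (2015), 478--486.

\bibitem[YG]{YG} Q. Ye and A. Goel, \emph{A Hegselmann-Krause chain with cubic freezing time}, arXiv:2612.23998.

\end{thebibliography}

\end{document}
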